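# (1+ε)-Approximate Densest Subgraphs in Constant Amortized Time under Adversarial Insertions and Random Removals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dense subgraphs reveal communities and events in networks that never stop changing. Epasto, Lattanzi and Sozio studied their maintenance when an adversary inserts edges and removals are uniformly random, and obtained a $(2+\epsilon)$-approximation in polylogarithmic amortized time. For a $(1+\epsilon)$-approximation, the best published bound we know is $O(\log n)$ for fixed $\epsilon$, even if no edge is ever removed.

We remove the dependence on $n$. For undirected unweighted graphs, we give a deterministic algorithm that maintains a $(1+\epsilon)$-approximation at all times. After $O(n)$ initialization, it takes $O(\epsilon^{-4})$ amortized time per update under adversarial insertions and uniformly random removals, in expectation and with exponentially small failure probability. The adversary may see all past removals. More generally, a removal drawn from a distribution of entropy $H$ on the $m$ current edges costs $O(\epsilon^{-4}(1+\log m-H))$ expected amortized time. Arbitrary update sequences take $O(\epsilon^{-4}\log n)$ amortized time per update.

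**Keywords:** Densest Subgraph; Dynamic Graph; Approximation Algorithm

## 1. INTRODUCTION

A set of nodes that spans many edges relative to its size often has a meaning. It can be a group of friends, a link farm [11], or the people and places involved in a breaking story [1]. The graphs in which such sets are sought are large, and their edges appear and expire continually. Since every change must be processed, the cost of one update determines how fast a stream can be followed.

Epasto, Lattanzi and Sozio [10] proposed a model for this task in which an adversary chooses the insertions and each removal hits a uniformly random edge. They maintain a $(2+\epsilon)$-approximate densest subgraph in polylogarithmic amortized time, provided that the insertions do not depend on the removals. Later work brought the approximation factor down to $1+\epsilon$ and allowed arbitrary removals. This line has reached $O(\log n)$ amortized time for fixed $\epsilon$ [9]. To our knowledge, no better bound has been published for random removals, or even for insertions alone.

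We show that, for fixed $\epsilon$, **constant amortized time suffices for a $(1+\epsilon)$-approximation in the model of [10]**. This is optimal up to the dependence on $\epsilon$, and we do not need the insertions to be independent of the removals. The same algorithm handles non-uniform removals, at a cost that grows with their distance from uniform. Table 1 gives the bounds.

| Algorithm | Factor | Removals | Amortized time per update |
|---|---|---|---|
| Epasto et al. [10] | $2+\epsilon$ | uniform | $O(\epsilon^{-4}\log L\log^3 n)$ w.h.p. |
| Sawlani and Wang [18] | $1+\epsilon$ | arbitrary | $O(\epsilon^{-6}\log^4 n)$, also worst case |
| Chekuri and Quanrud [7] | $1+\epsilon$ | arbitrary | $O(\epsilon^{-4}\log^2 n)$ |
| De Man et al. [9] | $1+\epsilon$ | arbitrary | $O(\epsilon^{-5}\log n)$ |
| **This paper** | $1+\epsilon$ | none | $O(\epsilon^{-4})$ |
| **This paper** | $1+\epsilon$ | uniform | $O(\epsilon^{-4})$ with probability $1-2^{-L}$ |
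| **This paper** | $1+\epsilon$ | entropy $H$ | $O(\epsilon^{-4}(1+\log m-H))$ expected |
| **This paper** | $1+\epsilon$ | arbitrary | $O(\epsilon^{-4}\log n)$ |

*Table 1: Insertions are adversarial, and $L$ is the number of updates. Our bounds exclude $O(n)$ initialization and assume that a removal points to its edge.*

As in [7, 9, 18], the solution is stored so that it can be listed in time proportional to its size. The model of [10] also charges for printing every new solution. Under uniform removals we meet that requirement within the same expected time (Theorem 5).

The idea is as follows. Known algorithms place nodes on levels and let the load threshold grow slowly with the level. It must grow slowly because level sets can shrink for $\Theta(\log n)$ levels without containing anything dense, and each update then pays for this slow growth. We make the growth adaptive. Each block of levels has a threshold and a quota on its population, and from one block to the next either the threshold grows or the quota halves. Insertions then have constant amortized cost. Removing an edge costs, in addition, the number of levels it has climbed beyond what its core number justifies. We prove that this number has an exponential tail over the current edges.

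Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the algorithm and its analysis, and Section 5 concludes.

## 2. RELATED WORK

**Densest subgraph problem.** Goldberg [12] solved the static problem by maximum flow. Charikar [5] gave a greedy 2-approximation and an exact linear program, whose dual splits every edge between its endpoints. Bahmani et al. [2] showed that a logarithmic number of peeling rounds gives a $(2+\epsilon)$-approximation. Grigorescu and Taziki [13] recently obtained a static $(1+\epsilon)$-approximation in time $O((n+m)\epsilon^{-3}\log(1/\epsilon))$. They pay for more accurate flow computations by the geometric shrinking of the graph, and our quotas exploit shrinking in a related way. We do not improve their static bound.

**Applications.** Dense subgraphs are used to detect spam [11], to identify stories in social media [1], and to build distance labels [8]. See [10] for a broader account.

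**Dynamic settings.** Epasto et al. [10] maintain nested sets of high-degree nodes. They need $O(\epsilon^{-2}\log^2 n)$ amortized time for insertions alone, and their Theorems 5 and 6 give the first row of Table 1. Hu et al. [15] considered hypergraphs. Bhattacharya et al. [4] obtained a $(4+\epsilon)$-approximation under arbitrary updates by moving nodes between levels with a gap between the upward and downward thresholds. Sawlani and Wang [18] reached $1+\epsilon$ with locally balanced orientations. Their bounds were improved in [6, 7].

The closest work is by De Man, Dhulipala, Gowda and Wang [9]. They split each edge smoothly according to the "pressures" of its endpoints, and analyze repairs through the gap between a convex energy and its minimum. Their structure also approximates core numbers and supports parallel batches, which ours does not.

Our algorithm shares its levels and two-sided thresholds with [4, 10], and its smooth shares and use of an energy gap with [9]. Extracting a dense set where the level sets stop shrinking is the argument of [7, 18]. The new ingredients are the quota-driven thresholds, the potential that pays for changing them, and the tail bound for removals.

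Sublogarithmic update time has recently been achieved for $O(\alpha)$-orientations, given a bound $\alpha$ on the arboricity [14, 16]. Those results do not provide a dense subgraph. Meir and Paz [17] study a different interpolation between random and adversarial graph updates.

## 3. PROBLEM DEFINITION

**Preliminaries.** Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and $m$ edges, and let $\Gamma(v)$ be the set of neighbors of $v$. For $S\subseteq V$, let $E(S)$ be the set of edges inside $S$ and let $\rho(S)=|E(S)|/|S|$, with $\rho(\emptyset)=0$. The maximum density is $\rho^*$. Logarithms are binary and $x_+=\max\{x,0\}$. We use a word RAM with words of $\Omega(\log(n/\epsilon))$ bits.

**Problem definition.** The graph starts with no edges and undergoes $L$ updates. An initial graph is loaded by insertions. Given $0<\epsilon\le1$, we must maintain a set $S$ and a number $\mu$ with

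$$\mu\le\rho(S)\le\rho^*\le(1+\epsilon)\mu. \tag{1}$$

It must be possible to read $\mu$ and test membership in $S$ in $O(1)$ time, and to list $S$ in $O(1+|S|)$ time. A removal supplies a pointer to the edge. If it supplies only the endpoints, a hash table finds the edge in expected constant time.

The adversary sees the whole past, including the state of the algorithm. At each step it either inserts an edge of its choice, or picks a distribution $p$ on the $m$ current edges from which the removed edge is drawn. The algorithm is not told $p$. The *deficit* of the removal is $\log m-H(p)$, where $H$ is the Shannon entropy. A uniform removal has deficit $0$, and a fully adversarial one has deficit $\log m$.

## 4. ALGORITHMS

We first describe a static arrangement of the nodes from which a solution can be read. We then show how to repair it after an update and bound the cost of insertions. Finally we bound the cost of removals. Throughout,

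$$r=\lceil14/\epsilon\rceil,\qquad B=r^2,\qquad \gamma=\frac1{200r},\qquad \Lambda=B/\gamma=200r^3 .$$

We fix numbers $\theta_0=1/4<\theta_1<\cdots$ with $1+\gamma/2\le\theta_{t+1}/\theta_t\le1+\gamma$. For exact arithmetic, take $\theta_t=\gamma a_t/4$, where $a_0=1/\gamma$ and $a_{t+1}=a_t+\lfloor\gamma a_t\rfloor$. We also assume an integer bound $M\ge\max\{1,m\}$, which Algorithm 2 will supply.

### 4.1 Warm-up: A Static Certificate

Each node $v$ has an integer *height* $h_v\ge0$. Let $S_j=\{v:h_v\ge j\}$, and let $h(e)=\min\{h_u,h_v\}$ for an edge $e=uv$. Level $0$ forms *block* $0$. For $k\ge1$, block $k$ consists of the levels $(k-1)B+1,\dots,kB$, and its *population* is

$$N_k=\sum_{j\text{ in block }k}|S_j|.$$

Populations are nonincreasing in $k$. A block $k\ge1$ is *empty* if $N_k=0$.

A *profile* is a sequence of integers with $t_0=0$ and $t_k-t_{k-1}\in\{0,1\}$. It gives block $k$ a *threshold* and a *quota*:

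$$D_k=\theta_{t_k},\qquad Q_k=2BM\cdot2^{t_k-k}.$$

We write $D(j)$ for the threshold of the block containing level $j$. Thus $D(j)\ge1/4$ and $D(j)\le D(j+1)\le(1+\gamma)D(j)$.

Block $k$ is a *step* if $t_k=t_{k-1}+1$. At a step the threshold grows and the quota stays the same. At any other block $k\ge1$ the threshold stays the same and the quota halves. A *run* is a maximal interval of blocks with the same value $t_k$.

**INVARIANT 1.** *For every $k\ge1$ we have $N_k\le Q_k$. If $k$ is a step, then also $N_k\ge Q_k/4$.*

Steps are therefore nonempty. There are finitely many of them, and the last run is infinite.

Every edge carries $2r$ units of load. Endpoint $v$ of the edge $uv$ takes $s(h_u-h_v)$ of them, where

$$s(d)=\min\{2r,\max\{0,r+d\}\},\qquad s(d)+s(-d)=2r .$$

We test a node by the load it would have after moving one level, with a slight truncation in the upward case:

$$\mathrm{up}(v)=\sum_{u\in\Gamma(v)}\min\{2r-1,\ s(h_u-h_v-1)\},\qquad \mathrm{down}(v)=\sum_{u\in\Gamma(v)}s(h_u-h_v+1).$$

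An edge contributes at least $2r-2$ in total to the up-values of its endpoints. It contributes at most $2r+2$ in total to their down-values.

Call $v$ *heavy* if $\mathrm{up}(v)>(2r+3)D(h_v)$. Call it *light* if $h_v>0$ and $\mathrm{down}(v)<(2r-1)D(h_v)$.

**INVARIANT 2.** *No node is heavy or light.*

A state satisfying both invariants is *stable*.

**THEOREM 1.** *In a stable state with $E\ne\emptyset$, the profile and the sizes $|S_j|$ determine a level $j$ and a number $\mu$ such that $S=S_j$ satisfies (1). Given the last step, both can be found in $O(r)$ time.*

PROOF. Let $D$ be the largest threshold. For every set $U$,

$$(2r-2)|E(U)|\le\sum_{v\in U}\mathrm{up}(v)\le(2r+3)D|U|.$$

Hence $\rho^*\le\frac{2r+3}{2r-2}D$. Since $\rho^*\ge1/2$ and $r\ge14$, we get $D>0.4>\theta_2$. So the last step $k$ satisfies $k\ge3$, and $D=D_k$.

Put $j_0=(k-2)B$. Since $Q_k=Q_{k-1}\ge Q_{k-2}/2$, Invariant 1 gives

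$$|S_{j_0}|\le \frac{N_{k-2}}B\le\frac{2Q_k}B,\qquad |S_{j_0+B}|\ge\frac{N_k}B\ge\frac{Q_k}{4B}.$$

Choose $j\in\{j_0,j_0+r,\dots,j_0+(r-1)r\}$ to minimize $|S_j|/|S_{j+r}|$. The product of these $r$ ratios is at most $8$, so the minimum is at most $8^{1/r}$.

A node $v\in S_{j+r}$ lies in block $k-1$ or higher and is not light. Therefore $\mathrm{down}(v)\ge(2r-1)D/(1+\gamma)$. Only neighbors of height at least $h_v-r\ge j$ contribute to $\mathrm{down}(v)$. Summing over $S_{j+r}$ gives

$$\rho(S_j)\ge\mu:=\frac{2r-1}{2r+2}\cdot\frac{D}{1+\gamma}\cdot\frac{|S_{j+r}|}{|S_j|}.$$

Finally,

$$\frac{\rho^*}{\mu}\le\frac{2r+3}{2r-2}\cdot\frac{2r+2}{2r-1}\cdot(1+\gamma)\,8^{1/r}\le e^{7/r}\le e^{\epsilon/2}\le1+\epsilon.\qquad\square$$

When $E=\emptyset$ we use $S=\emptyset$ and $\mu=0$.

There may be logarithmically many nonempty blocks, but their total weight is linear in $M$. Define

$$Z=\sum_{k\ge1}D_kN_k=\sum_{j\ge1}D(j)|S_j|,\qquad X=\sum_{k\ge1}D_kQ_k .$$

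**LEMMA 1.** *In a stable state, $Z\le X\le50\Lambda M$.*

PROOF. The first inequality follows from Invariant 1. As no node is light,

$$\sum_{v:h_v>0}D(h_v)\le\frac{2r+2}{2r-1}\,m\le2M.$$

Quotas halve along a run. So the first run contributes at most $\theta_0Q_0=BM/2$ to $X$, and a run beginning at a step $k$ contributes at most $2D_kQ_k\le8D_kN_k$.

A node $v$ adds at most $B$ to $N_k$, and adds nothing unless its height lies in block $k$ or higher. The thresholds of the steps to which it adds are distinct values $\theta_t\le D(h_v)$. Their sum is at most $(1+2/\gamma)D(h_v)\le3D(h_v)/\gamma$. Therefore $X\le BM/2+8B\cdot(3/\gamma)\cdot2M\le50\Lambda M$. □

### 4.2 Dynamic Case: Repairs and Insertions

Algorithm 1 restores stability after an update. It moves one node by one level at a time, and heavy nodes always go first. After each move it restores Invariant 1 by changing the profile.

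**Algorithm 1** *Repair*

```
while some node is heavy or light do
    if some node v is heavy then
        h_v ← h_v + 1;  k ← block of h_v
        if N_k > Q_k then Raise(k)
    else
        take a light node v;  k ← block of h_v;  h_v ← h_v − 1
        if k is a step and N_k < Q_k/4 then Lower(k)

Raise(k):  add 1 to t_i for every block i ≥ k in the run of k

Lower(k):  k' ← first block after k with N_k' ≥ Q_k'/4  (∞ if none)
           subtract 1 from t_i for every block i with k ≤ i < k'
```

Algorithm 2 divides the updates into *phases*, so that $M$ stays proportional to $m$.

**Algorithm 2** *Main*

```
repeat                                          // one phase
    m_0 ← |E|;  M ← 2·m_0 + 1
    reset to the edgeless graph, with all h_v = 0 and all t_k = 0
    insert the m_0 edges one by one, calling Repair after each
    compute S and μ by Theorem 1
    for each of the next ⌊m_0/2⌋ + 1 updates do
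        apply the update and call Repair
        compute S and μ by Theorem 1
```

Within a phase we always have $m\le M$. Just before a removal we have $m\ge\max\{1,m_0/2\}$, and so

$$M\le5m. \tag{2}$$

The state after a reset is stable. Lemma 5 will show that *Repair* terminates, so by induction every update begins in a stable state. Lemmas 2 to 5 apply to both insertions and removals. In statements about *Raise* and *Lower*, $I$ is the set of changed blocks, and thresholds and quotas are those before the call.

**LEMMA 2.** *Invariant 1 holds at the start of each iteration of Repair. In both Raise(k) and Lower(k), the set $I$ lies in one run. Moreover:*

*(a) In Raise(k), $Q_k<N_k\le2Q_k$ and $\sum_{i\in I}N_i\le3Q_k$.*

*(b) In Lower(k), no node is heavy when the call begins, $Q_k\ge1$, and $\sum_{i\in I}N_i\le Q_k/2$.*

PROOF. In a stable state, isolated nodes have height $0$, and an isolated node never moves up. So during an update, each node of positive height has an edge before or after the update. There are at most $2M$ such nodes, which gives $N_1\le Q_0$. A move changes a single population, namely $N_k$.

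Suppose that *Raise(k)* is called. We have $Q_k<N_k\le Q_{k-1}$, using $N_k\le N_{k-1}$ when $k\ge2$. So $k$ is not a step and $N_k\le2Q_k$. The later blocks of $I$ have quotas summing to at most $Q_k$, which proves (a). The call doubles the quotas in $I$ and makes $k$ a step that is more than half full. The first block of the next run, if there is one, ceases to be a step. Hence the profile is valid and Invariant 1 holds.

Suppose that *Lower(k)* is called. Every $i\in I$ has $N_i<Q_i/4$, so no block of $I$ other than $k$ is a step. If $k'$ is finite, it is not a step either, since otherwise

$$N_{k'-1}\ge N_{k'}\ge Q_{k'}/4=Q_{k'-1}/4.$$

Thus $I$ lies in one run and $\sum_{i\in I}N_i\le Q_k/2$. The call halves the quotas in $I$, which leaves these blocks less than half full. It moves the step from $k$ to $k'$, or deletes it if $k'=\infty$. Hence the profile is valid and Invariant 1 holds. Block $k$ was nonempty before the move, so $Q_k\ge1$.

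No node was heavy before $v$ moved down, say from $j+1$ to $j$. The move does not increase the up-value of any other node. The new value of $\mathrm{up}(v)$ is at most the old value of $\mathrm{down}(v)$, which is below $(2r-1)D(j+1)\le(2r+3)D(j)$. So still no node is heavy. □

**LEMMA 3.** *Apart from Repair, adding or deleting an edge takes $O(1)$ time. Moving $v$ between heights $j$ and $j+1$, in either direction, takes $O(1+|P|)$ amortized time, where*

$$P=\{u\in\Gamma(v):h_u>j-r\}.$$

*Raise(k) and Lower(k) take $O(Q_k)$ time.*

PROOF. Keep the nodes in an array sorted by nonincreasing height, together with the counters $|S_j|$ and $N_k$. Each $S_j$ is then a prefix, and a move is a single swap, as in [3]. This also supports the queries of Section 3. Keep the heavy nodes and the light nodes in two doubly linked lists.

Each node $v$ stores $\mathrm{up}(v)$, $\mathrm{down}(v)$, and a *near list* of its neighbors of height greater than $h_v-r$. For each height $0\le i\le h_v-r$, it stores a *bucket* of its neighbors of height $i$, with its size. The buckets are reached through a resizable array, and each edge points to its two list entries. An edge update therefore takes constant time.

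For an upward move, $P$ is the near list. For a downward move, $P$ is the near list together with the highest bucket, if there is one. A neighbor $u\notin P$ has $v$ in its near list both before and after the move. At both times $v$ contributes $2r-1$ to $\mathrm{up}(u)$ and $2r$ to $\mathrm{down}(u)$. So only the nodes of $P$ need attention, and each needs constant time. The same scan reorganizes the lists of $v$. The two values of $v$ are recomputed from its near list and the size of bucket $h_v-r$, each member of which contributes $1$ to $\mathrm{down}(v)$ and $0$ to $\mathrm{up}(v)$.

We store the positions of the steps, and we store $t_k$ for the nonempty blocks. All later blocks share the last stored value. The table of the $\theta_t$ is extended when needed. *Raise* and *Lower* visit the nonempty blocks of $I$ and retest the nodes whose heights lie in them. These nodes form a segment of the array. The search for $k'$ can stop at the first empty block. The time is $O(1+\sum_{i\in I}N_i)$, which is $O(Q_k)$ by Lemma 2. □

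**The potential.** We use a smoothed version of $2r\min\{a,b\}$. Let $\varphi(d)=d^2/2$ for $|d|\le r$ and $\varphi(d)=r|d|-r^2/2$ otherwise (the Huber function). Put $F(a,b)=r(a+b)-\varphi(a-b)$. This function is symmetric, and for integers $a,b$,

$$F(a,b+1)-F(a,b)=\tfrac12\big(s(a-b)+s(a-b-1)\big), \tag{3}$$

$$2r\min\{a,b\}\le F(a,b)\le2r\min\{a,b\}+r^2/2. \tag{4}$$

Identity (3) holds because $r+\varphi'=s$ and $s$ is linear between consecutive integers. Inequality (4) holds because $0\le r|d|-\varphi(d)\le r^2/2$.

Let $\psi_G(\lambda)=\max_{U\subseteq V}(|E(U)|-\lambda|U|)$, and call a set attaining the maximum a *$\lambda$-maximizer*. Define

$$W=\sum_{uv\in E}F(h_u,h_v),\qquad \Psi=\sum_{j\ge1}\psi_G(8D(j)),\qquad \Pi=\sum_{k\ge1}D_k\,(N_k-Q_k/2)_+ ,$$

$$\Phi=2r(Z+\Psi)-W+\Pi+X/8 .$$

The terms $2rZ-W$ pay for moves, $\Pi$ pays for *Raise*, and $X/8$ pays for *Lower*. The term $\Psi$ cancels the part of an edge's height that is explained by real density. It is zero after a reset, and the bounds below show that it stays finite. The algorithm never computes $\Phi$.

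**LEMMA 4.** *(a) A node $v$ that is not heavy has at most $3D(h_v)$ neighbors of height at least $h_v$.*

*(b) If every $v\notin S_j$ has fewer than $\lambda$ neighbors of height at least $h_v$, then every $\lambda$-maximizer is contained in $S_j$.*

*(c) If a subgraph $K$ has minimum degree greater than $2\lambda$, then every $\lambda$-maximizer contains all nodes of $K$.*

PROOF. For (a), each such neighbor contributes at least $r-1$ to $\mathrm{up}(v)$, and $2r+3\le3(r-1)$.

For (b), let $U$ be a maximizer and suppose that $Y=U\setminus S_j$ is nonempty. Every edge of $E(U)$ that meets $Y$ has a lowest endpoint in $Y$. So there are fewer than $\lambda|Y|$ such edges, and deleting $Y$ improves $U$, a contradiction.

For (c), suppose that $Y=V(K)\setminus U$ is nonempty. More than $\lambda|Y|$ edges of $K$ meet $Y$, so adding $Y$ improves $U$, again a contradiction. □

**LEMMA 5.** *Repair terminates, and its running time is $O(1)$ plus a constant times the decrease in $\Phi$ that it causes.*

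PROOF. By Lemma 3, the time bound follows if each move lowers $\Phi$ by at least $(1+|P|)/8$ and each profile change lowers it by at least $Q_k/200$.

Consider a move of $v$ between $j$ and $j+1$. It changes neither $\Psi$ nor $X$. Put $d_u=h_u-j$. By (3), $W$ rises (for an upward move) or falls (for a downward move) by

$$w=\sum_{u\in\Gamma(v)}\tfrac12\big(s(d_u)+s(d_u-1)\big).$$

The difference $s(d_u)-s(d_u-1)$ is $1$ if $-r<d_u\le r$, and $0$ otherwise. Below, $\mathrm{up}(v)$ and $\mathrm{down}(v)$ denote values before the move.

*Upward move.* A neighbor with $-r<d_u\le r$ contributes $1/2$ more to $w$ than to $\mathrm{up}(v)$. A neighbor with $d_u>r$ contributes $1$ more, because of the truncation. Hence $w\ge\mathrm{up}(v)+|P|/2$. Each of $Z$ and $\Pi$ grows by at most $D(j+1)$. Since $v$ is heavy and $(2r+1)\gamma\le1$,

$$\Delta\Phi\le(2r+1)(1+\gamma)D(j)-(2r+3)D(j)-|P|/2\le-D(j)-|P|/2 .$$

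*Downward move.* Put $D=D(j+1)$, and let $\beta$ count the neighbors with $-r<d_u\le r$. Then $w=\mathrm{down}(v)-\beta/2$. Each other member of $P$ contributes $2r$ to $\mathrm{down}(v)$, and $v$ is light, so $|P|\le\beta+D$. Now $Z$ falls by $D$ and $\Pi$ does not grow. Thus

$$\Delta\Phi\le-2rD+(2r-1)D-\beta/2\le-(D+|P|)/2 .$$

For a profile change write $D=D_k$ and $Q=Q_k$. The term $W$ is unchanged, and $\sum_{i\in I}Q_i\le2Q$.

*Raise.* By Lemma 2(a), $Z$ grows by at most $3\gamma DQ$. The term $\Psi$ does not grow, and $X$ grows by at most $2(1+2\gamma)DQ$. In $\Pi$, the terms of the blocks $i\in I\setminus\{k\}$ become zero. The term of block $k$ changes by at most

$$(1+\gamma)D(N_k-Q)-D(N_k-Q/2)\le-(1/2-\gamma)DQ .$$

Altogether,

$$\Delta\Phi\le\Big(6r\gamma-\frac12+\gamma+\frac{1+2\gamma}4\Big)DQ\le-DQ/5 .$$

*Lower.* The term $Z$ does not grow. The terms of $\Pi$ in $I$ are zero before and after the call, and $X$ falls by at least $DQ/2$. Let $D'\ge D/(1+\gamma)$ be the new threshold, and let $j$ be a level in a block of $I$. By Lemmas 2(b) and 4(a), each $v\notin S_j$ has at most $3D<8D'$ neighbors of height at least $h_v$. So an $8D'$-maximizer $U$ lies in $S_j$, and

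$$\psi_G(8D')-\psi_G(8D)\le8(D-D')|U|\le8\gamma D|S_j| .$$

Summing over $j$ and using Lemma 2(b) gives $\Delta\Psi\le4\gamma DQ$. Hence

$$\Delta\Phi\le(8r\gamma-1/16)DQ\le-DQ/50.$$

All thresholds are at least $1/4$, so the required decreases follow.

It remains to prove termination. If a node moves up from a level in block $k$, its degree exceeds $D_k$. Thus $D_k<M$ and $t_k=O(\gamma^{-1}\log(4M))$. Also $Q_k\ge1$, so $k\le t_k+\log(2BM)$. Only $O(\gamma^{-1}\log(rM))$ blocks can therefore be nonempty, and there are finitely many possible heights and profiles. Since $\Phi$ strictly decreases, no state repeats. The same bound shows that every stored number has $O(\log(rn))$ bits. □

**LEMMA 6.** *In a stable state, $|\Phi|=O(r^4M)$. Inserting an edge into a stable state does not increase $\Phi$.*

PROOF. By Lemma 4(a,b), every $8D(j)$-maximizer lies in $S_j$. Hence

$$|E(S_j)|-8D(j)|S_j|\le\psi_G(8D(j))\le|E(S_j)| .$$

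Sum over $j$, and use (4) together with $\sum_{j\ge1}|E(S_j)|=\sum_eh(e)$. This gives

$$-16rZ-r^2m/2\le2r\Psi-W\le0 .$$

Since $0\le\Pi\le Z$, Lemma 1 proves the first claim.

Inserting $e$ changes only $W$ and $\Psi$, and it raises $W$ by at least $2r\,h(e)$. In $G+e$, each $v\notin S_j$ has at most $3D(j)+1<8D(j)$ neighbors of height at least $h_v$. So the $8D(j)$-maximizers of $G+e$ lie in $S_j$. The $j$-th term of $\Psi$ therefore grows by at most $1$ if $j\le h(e)$, and does not grow otherwise. Thus $2r\Psi$ grows by at most $2r\,h(e)$. □

**THEOREM 2.** *On any sequence of $L$ insertions, Algorithm 2 maintains (1) in total time $O(n+\epsilon^{-4}L)$.*

PROOF. Correctness follows from Theorem 1. A phase begins and ends in a stable state. By Lemmas 5 and 6, all its calls to *Repair* take $O(r^4M)$ time in total. Clearing its data takes $O(M+\sum_vh_v)$ time, which is $O(r^3M)$ because $\sum_vh_v\le4Z$. The remaining work is $O(r)$ per update.

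The first phase has $M=1$. In any later phase, $m_0$ is at most three times the number of updates in the previous phase. So the values of $M$ sum to $O(L)$ over all phases. □

### 4.3 Fully Dynamic Case

The algorithm needs no change to handle removals. We first give a deterministic bound that holds for every update sequence. It says that at any moment only a few edges are expensive to remove.

**THEOREM 3.** *On any sequence of $L$ insertions and removals, Algorithm 2 maintains (1) and uses $O(n+\epsilon^{-4}(m+1))$ space. Let $E_i$ be the edge set just before the $i$-th removal, and let $e_i$ be the removed edge. There are functions $c_i:E_i\to\mathbb R_{\ge0}$, each determined by the preceding updates, such that*

$$\sum_{e\in E_i}2^{c_i(e)}\le2^{15}|E_i| \tag{5}$$

*and the total running time is*

$$O\Big(n+\epsilon^{-4}\Big(L+\sum_ic_i(e_i)\Big)\Big).$$

The bounds of Table 1 are consequences of (5).

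**THEOREM 4.** *Against the adaptive adversary of Section 3, the total time of Algorithm 2 on $L$ updates is as follows.*

*(a) If all removals are uniform, it is $O(n+\epsilon^{-4}L)$ in expectation. For every $x\ge0$, it is $O(n+\epsilon^{-4}(L+x))$ with probability at least $1-2^{-x}$.*

*(b) If the removals have deficits $\Delta_1,\Delta_2,\dots$, it is $O(n+\epsilon^{-4}(L+\mathbb E\sum_i\Delta_i))$ in expectation.*

*(c) It is always $O(n+\epsilon^{-4}L\log n)$.*

PROOF. Condition on everything before the $i$-th removal is drawn. This fixes $E_i$, $c_i$ and the distribution $p$. By Jensen's inequality and (5),

$$\mathbb E[c_i(e_i)]+H(p)=\sum_{e:p(e)>0}p(e)\log\frac{2^{c_i(e)}}{p(e)}\le15+\log|E_i| .$$

This proves (b) and the expectation in (a).

For a uniform removal, (5) says that $2^{c_i(e_i)-15}$ has conditional expectation at most $1$. The product of these variables over all removals therefore has expectation at most $1$. By Markov's inequality, $\sum_ic_i(e_i)\le15L+x$ with probability at least $1-2^{-x}$.

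Finally, (5) implies $c_i(e)\le15+2\log n$ for every edge, which proves (c). □

For example, suppose the adversary names $b$ of the $m$ edges and they are removed consecutively in uniformly random order. The deficits sum to

$$\sum_{i=1}^b\log\frac{m-b+i}i=\log\binom mb=O\big(b\,(1+\log(m/b))\big).$$

Consider a sliding window in which edges expire in randomly ordered batches, each holding at least a $1/q$ fraction of the current edges. Its expected amortized update time is then $O(\epsilon^{-4}(1+\log q))$, whatever the size of the graph.

#### Proof of Theorem 3

We first identify the cost of removing a given edge, and then show that this cost has an exponential tail. Fix a stable state. Let $K_j$ be the largest subgraph of $G$ with minimum degree greater than $20D(j)$, which may be empty. Define the *excess height* of an edge as

$$g(e)=\big|\{j:1\le j\le h(e),\ e\notin K_j\}\big| .$$

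**LEMMA 7.** *Removing $e$ from a stable state increases $\Phi$ by at most $r^2/2+2r\,g(e)$.*

PROOF. Only $W$ and $\Psi$ change. By (4), $W$ falls by at most $2r\,h(e)+r^2/2$. No term of $\Psi$ grows.

Suppose that $e\in K_j$. Then $K_j-e$ has minimum degree greater than $20D(j)-1\ge16D(j)$. By Lemma 4(c), an $8D(j)$-maximizer of $G-e$ contains both endpoints of $e$. Evaluating the same set in $G$ shows that

$$\psi_G(8D(j))\ge\psi_{G-e}(8D(j))+1.$$

Hence $\Psi$ falls by at least $h(e)-g(e)$. □

**LEMMA 8.** *In a stable state, for every integer $y\ge0$, at most $500\cdot2^{-y}M$ edges have $g(e)\ge4(y+1)\Lambda$.*

PROOF. Thresholds are nondecreasing, so $K_1\supseteq K_2\supseteq\cdots$. The levels counted by $g(e)$ thus form an interval ending at $h(e)$. For an integer $x\ge0$ it follows that

$$(g(e)-x)_+=\big|\{j\ge1:\ e\in E(S_{j+x}),\ e\notin K_j\}\big| .$$

The graph $K_j$ is obtained from $G$ by repeatedly deleting a node of degree at most $20D(j)$. An edge of $E(S_{j+x})$ outside $K_j$ disappears together with one of its endpoints, and that endpoint lies in $S_{j+x}$. So there are at most $20D(j)|S_{j+x}|$ such edges. Taking $x=iB$ for an integer $i\ge0$ gives

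$$\sum_e(g(e)-iB)_+\le20\sum_{k\ge1}D_kN_{k+i}\le20\sum_{k\ge1}D_kQ_{k+i}. \tag{6}$$

If at least half of the blocks $k+1,\dots,k+i$ are steps, then

$$D_k\le(1+\gamma/2)^{-i/2}D_{k+i}\le2^{-\gamma i/4}D_{k+i}.$$

Otherwise $Q_{k+i}\le2^{-i/2}Q_k$. In both cases,

$$D_kQ_{k+i}\le2^{-\gamma i/4}\big(D_kQ_k+D_{k+i}Q_{k+i}\big).$$

So the right side of (6) is at most $40\cdot2^{-\gamma i/4}X$. Choose the integer $i=4y/\gamma$ and apply Lemma 1:

$$\sum_e(g(e)-4y\Lambda)_+\le2000\cdot2^{-y}\Lambda M .$$

Each edge counted in the statement contributes at least $4\Lambda$ to this sum. □

PROOF OF THEOREM 3. Correctness follows from Theorem 1 and Lemma 5. Define $c_i(e)=g(e)/(8\Lambda)$ in the stable state preceding the $i$-th removal.

An edge with $g(e)<4\Lambda$ has $2^{c_i(e)}\le\sqrt2$. An edge with $4(y+1)\Lambda\le g(e)<4(y+2)\Lambda$ has $2^{c_i(e)}\le2\cdot2^{y/2}$. By Lemma 8 and (2),

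$$\sum_e2^{c_i(e)}\le\sqrt2\,m+1000M\sum_{y\ge0}2^{-y/2}\le3500M\le2^{15}m .$$

This is (5).

By Lemma 7, the $i$-th removal raises $\Phi$ by $O(r^4(1+c_i(e_i)))$. By Lemmas 5 and 6, a phase therefore takes $O(r^4M)$ time plus the sum of these increases. The values of $M$ sum to $O(L)$, exactly as in Theorem 2. This proves the time bound.

A stable state occupies $O(n+M+\sum_vh_v)=O(n+r^3M)$ words. Since $g(e)\le\sum_vh_v=O(r^3M)$, Lemmas 5 to 7 show that one call to *Repair* makes $O(r^4M)$ moves. Each move adds $O(1)$ words. Finally $M=O(m+1)$, which gives the space bound. □

**Printing the solutions.** We now include the cost of writing out each new solution, as required in [10].

**THEOREM 5.** *Suppose that all removals are uniform. Within the bounds of Theorem 4(a), plus the printing time, one can print a sequence of node sets whose last member always has density at least $\rho^*/(1+\epsilon)$. The expected printing time is $O(\epsilon^{-2}L)$. If the graph never has more than $\bar m\ge1$ edges, the printing time is $O(\epsilon^{-2}L+x\,\epsilon^{-1}\bar m)$ with probability at least $1-2^{-x}$.*

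PROOF. Run Algorithm 2 with accuracy $\delta=\epsilon/8$. Let $U$ be the last set printed, and let $\nu$ be the value of $\mu$ at that moment. Call an edge *old* if it was in $E(U)$ at that moment and has been present ever since. Node marks and insertion times identify old edges in constant time. We print the current set $S$ whenever

1. a phase begins, or
2. more than $\delta\nu|U|$ old edges have been removed, or
3. $\mu>(1+\delta)\nu$.

Then $\rho(U)\ge(1-\delta)\nu$ and $\rho^*\le(1+\delta)^2\nu$ after every update. Since $(1+\delta)^2/(1-\delta)\le1+\epsilon$, the approximation guarantee follows.

A nonempty printed set has $\nu\ge1/4$ and $|U|\le M/\nu$. Consider a print caused by rule 1 or 2, together with the following prints caused only by rule 3. Along these prints $\nu$ grows geometrically, so their total size is $O(M/\delta)$. The groups started by rule 1 therefore cost $O(L/\delta)$ in total.

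Give the $i$-th removal the weight $y_i=M\min\{1,1/(\delta\nu|U|)\}$ if it hits an old edge, and weight $0$ otherwise. Rule 2 applies only after weight at least $M$ has accumulated since the previous print. So the groups started by rule 2 cost $O(\delta^{-1}\sum_iy_i)$. By (1) there are at most $2\nu|U|$ old edges. Using (2),

$$\mathbb E[y_i\mid\text{past}]\le\frac{2M}{\delta m}\le\frac{10}\delta.$$

This proves the expected bound.

Put $\bar M=2\bar m+1$, so that $0\le y_i\le\bar M$. Since $2^z\le1+z$ on $[0,1]$,

$$\mathbb E[2^{y_i/\bar M}\mid\text{past}]\le1+\frac{10}{\delta\bar M}\le2^{15/(\delta\bar M)}.$$

Multiplying over the removals and applying Markov's inequality gives $\sum_iy_i\le15L/\delta+x\bar M$ with probability at least $1-2^{-x}$. □

**Handling node insertions.** No parameter of the algorithm depends on $n$. A new isolated node can be appended to the sorted array at height $0$ in constant amortized time, and the state remains stable.

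## 5. CONCLUSIONS AND FUTURE WORK

Under adversarial insertions and uniformly random removals, a $(1+\epsilon)$-approximate densest subgraph can be maintained in $O(\epsilon^{-4})$ amortized time per update, in expectation and with high probability. For other removal distributions, the extra cost is bounded by $O(\epsilon^{-4})$ times the entropy deficit.

Our bounds are amortized, and our constants were chosen to simplify the proofs. We have not evaluated the algorithm experimentally. We do not show that the deficit term is necessary, and we leave open whether constant time is possible under fully adversarial removals. It would also be interesting to lower the exponent of $1/\epsilon$ and to extend adaptive thresholds to hypergraphs.
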